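# On the PSPACE-completeness of two Fletcher–Reeves methods for nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liang, Wang and Zhang proved that the modified Fletcher–Reeves (MFR) method with the Armijo line search reaches $\|\nabla f(x)\|\le\epsilon$ within $O(a^{\epsilon^{-2}})$ iterations. We show that the point returned by the method is itself hard to compute, by any algorithm. Consider the MFR method or the classical Fletcher–Reeves method, without restarts and with Armijo parameters $\delta\in(0,1/2)$ and $\rho\in\{1/2,1/3,\dots\}$. We prove that it is PSPACE-hard to decide whether the method stops at a global minimizer. This holds for $\epsilon=1/2$ and polynomial-time computable $C^\infty$ functions of two variables, with uniformly bounded derivatives and an initial gap at most linear in the input size. The level sets are bounded but exponentially large. The construction survives rounding to polynomially many bits, and the finite precision problem is PSPACE-complete. We also show, with no complexity-theoretic hypothesis, that for a fixed Lipschitz constant and unit initial gap, predicting the answer from values and derivatives of $f$ requires $a^{\epsilon^{-2}}$ evaluations for some $a>1$.

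**Keywords.** The FR method; the MFR method; global complexity bound; PSPACE-completeness.

**AMS subject classification 2010.** 90C30, 90C60, 65K05, 68Q17.

## 1 Introduction

We study the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

for a smooth function $f$ that is bounded below. We write $g_k=\nabla f(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. Given $\epsilon>0$, we let $J$ be the first index with $\|g_J\|\le\epsilon$, and we call $x_J$ the *outcome* of the method.

Liang, Wang and Zhang [14] bounded $J$ for two nonlinear conjugate gradient methods. Their bound is polynomial in $1/\epsilon$ for the modified Hestenes–Stiefel (MHS) method of [19], and it is $O(a^{\epsilon^{-2}})$ for the modified Fletcher–Reeves (MFR) method of [18]. Polynomial bounds for restarted methods were later given in [6, 15], and the Fletcher–Reeves (FR) method [12] was analysed on strongly convex functions in [8].

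One may ask whether the exponential cost is real, and if so, whether it can be bypassed. The classical slow example of Powell [16] suggests that it might be. There the iterates follow a spiral with a closed form, so a long run can be replaced by a short calculation. We show that no such shortcut exists in general.

For the simplex method, questions of this kind were answered in [1, 9, 11]. In particular, Fearnley and Savani [11] proved that finding the solution reached by Dantzig's rule is PSPACE-complete. In continuous optimization, online gradient descent can simulate polynomial space when it is run for exponentially many steps [7], and finding stationary points is hard when the accuracy is exponentially small [10, 13].

Our setting is different. The accuracy is fixed, and steepest descent finds an $\epsilon$-stationary point of our functions in linearly many iterations. The hardness comes from the conjugate gradient recurrence. We know of no earlier result of this kind for a line search method.

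The two methods are as follows.

**The FR method and the MFR method:**

**Step 0.** Fix $x_0$, $\delta\in(0,1)$, $\rho\in(0,1)$ and $\epsilon>0$, and put $k:=0$.

**Step 1.** Stop if $\|g_k\|\le\epsilon$.

**Step 2.** Put $d_0=-g_0$ and, for $k\ge1$,

$$d_k=-\theta_kg_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}d_{k-1},\qquad \theta_k^{FR}=1,\qquad \theta_k^{MFR}=\frac{d_{k-1}^Ty_{k-1}}{\|g_{k-1}\|^2}. \tag{1.2}$$

**Step 3.** Let $\alpha_k$ be the first $\alpha$ in the list $1,\rho,\rho^2,\dots$ for which

$$f(x_k+\alpha d_k)\le f(x_k)+\delta\alpha g_k^Td_k. \tag{1.3}$$

**Step 4.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

**Remark 1.1** Let $p_k=d_k/\|g_k\|^2$ and $\nu_k=-g_k^Tp_k$. Then (1.2) reads

$$p_k=\Pi_kp_{k-1}-\tilde\nu_k\,g_k/\|g_k\|^2. \tag{1.4}$$

For the FR method, $\Pi_k$ is the identity and $\tilde\nu_k=1$. For the MFR method, $\Pi_k$ is the orthogonal projection onto $g_k^\perp$ and $\tilde\nu_k=\nu_{k-1}$, so that $\nu_k=\nu_{k-1}$.

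**Remark 1.2** To allow for rounding, we define a *$\xi$-run* for $\xi\ge0$. It follows Steps 1–4, except that each $d_k$ and each $x_{k+1}$ may be changed by a vector of norm at most $\xi$, and a test may be decided either way if its two sides differ by at most $\xi$. The symbol $g_k$ still denotes the true gradient at $x_k$. The exact method is a $0$-run.

Our construction has two parts. In the first, the iterates pass through a chain of quadratic bowls. Each bowl contains one of Powell's spirals and multiplies $\|p_k\|$ by a constant, at the cost of a constant decrease of $f$. Thus $\|p_k\|$ becomes exponentially large for a linear cost. In the second part, the iterates travel along one of five parallel lanes and change lanes exponentially often, at a bounded total cost. By a theorem of Barrington [3], in the form used by Cai and Furst [4], these lane changes can evaluate a quantified Boolean formula. As in [5], we first prescribe the iterates and then fit a function to them.

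Section 2 defines the function, Section 3 follows the two methods on it, and Section 4 derives the complexity results.

## 2 The construction of the objective function

In this section, we associate a function with a sequence of permutations. The following assumption is in force for the rest of the paper, except that $\epsilon$ varies in Theorem 4.2.

**Assumption 1.**

(i) $\delta\in(0,1/2)$, and $\rho=1/b$ for an integer $b\ge2$.

(ii) $n=2$, $x_0=0$ and $\epsilon=1/2$.

All constants, including those in $O(\cdot)$, depend only on $\delta$ and $b$. We identify $R^2$ with the complex plane, so that $u^Tv=\mathrm{Re}(u\bar v)$.

Let $s$ be a sufficiently large integer and put $N=4^s$. Let $\pi_0,\dots,\pi_{N-1}$ be permutations of $\{1,\dots,5\}$, and put $\pi=\pi_{N-1}\circ\cdots\circ\pi_0$. Let $H$ be the least power of $b$ with $H\ge N$, and let $I$ be the least integer with $1.3^{I-1}\ge4H^{25}$. Thus $I=O(s)$. We put

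$$G=1000,\qquad \Gamma=bG^2,\qquad F_j=(I+2-j)\Gamma .$$

The function will be a descending plateau with wells of radius one. Each well has a centre and a local model $Q$.

**The bowls.** Well $0$ has centre $A_0=0$ and model $Q_0(x)=F_0+4-4\,\mathrm{Re}\,x$. Put $A_1=4$ and $P_1=1/4$. For $1\le j\le I$, the entry point $A_j$ and the incoming vector $P_j$ determine well $j$ as follows. Let

$$\kappa_j=G|P_j|,\quad q_j=\sqrt{1+\kappa_j^2},\quad r_j=Gq_j,\quad \omega_j=-1+\mathrm i\kappa_j,\quad \mu_j=1+\omega_j/q_j^2 .$$

Then $\mu_j=e^{\mathrm i\varphi_j}\cos\varphi_j$, where $\sin\varphi_j=1/q_j$. Choose a power $\hat\alpha_j$ of $\rho$ such that

$$\lambda_j:=1/(\hat\alpha_jq_j^2)\in[4G,\,8bG]. \tag{2.1}$$

For $l\ge0$, define

$$g_{j,l}=-\mathrm iG\frac{P_j}{|P_j|}\mu_j^l,\qquad c_j=A_j-\frac{g_{j,0}}{\lambda_j},\qquad x_{j,l}=c_j+\frac{g_{j,l}}{\lambda_j},\qquad d_{j,l}=\omega_jg_{j,l}. \tag{2.2}$$

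Well $j$ has centre $c_j$ and model $Q_j(x)=F_j+\frac{\lambda_j}{2}|x-c_j|^2$. Note that $x_{j,0}=A_j$, $|x_{j,l}-c_j|\le1/4$ and $|d_{j,l}|=r_j|\mu_j|^l$.

Put $m_I=0$. For $j<I$, choose an integer $m_j$ with

$$1.3\le|\mu_j|^{-m_j}\le1.4,\qquad |\arg d_{j,m_j}|\le1/100. \tag{2.3}$$

Finally, let

$$A_{j+1}=x_{j,m_j}+d_{j,m_j},\qquad P_{j+1}=d_{j,m_j}/|g_{j,m_j}|^2 .$$

Since $|P_{j+1}|=|\mu_j|^{-m_j}q_j/G\ge|P_j|$, we always have $\kappa_j\ge250$ and $\varphi_j\le1/250$. This makes (2.3) possible. Indeed, start from an $l$ with $|\mu_j|^{-l}\in[1.32,1.34]$. Increasing $l$ by at most $2\pi/\varphi_j+1$ brings $\arg d_{j,l}$ within $\varphi_j$ of zero, and it multiplies $|\mu_j|^{-l}$ by less than $1.02$.

**Lemma 2.1.** *The bowls have the following properties.*

(i) *We have $m_j\le q_j^2$. For $j<I$, we have $1.3|P_j|\le|P_{j+1}|\le1.5|P_j|$ and $r_{j+1}\ge1.3r_j$.*

(ii) *We have $\mathrm{Re}(A_{j+1}-A_j)\ge0.7r_j$ for $1\le j\le I$.*

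(iii) *Let $j<I$, $0\le l<m_j$ and $\alpha\in\{1,\rho,\rho^2,\dots\}$. Then $x=x_{j,l}+\alpha d_{j,l}$ satisfies $|x-A_{j+1}|\ge2$ and $\mathrm{Re}\,x\le\mathrm{Re}\,A_{j+2}-100$.*

*Proof.* Part (i) follows from (2.3), the identity $|\mu_j|^2=1-q_j^{-2}$, the formula for $|P_{j+1}|$ and the inequality $r_{j+1}\ge G^2|P_{j+1}|$.

For (ii), note that $d_{I,0}=G(\kappa_I+\mathrm i)P_I/|P_I|$. Hence $|\arg d_{j,m_j}|\le1/50$ for every $j\le I$. Also $|d_{j,m_j}|\ge r_j/1.4$, $|x_{j,m_j}-A_j|\le1/2$ and $r_j\ge250G$. These give (ii).

For (iii), parts (i) and (ii) give $\mathrm{Re}(A_{j+2}-A_j)\ge1.6r_j$, whereas $|x-A_j|\le r_j+1/2$. This proves the second inequality.

For the first, we use $|A_{j+1}-c_j|\ge0.7r_j$. If $\alpha\le1/2$, then $|x-c_j|\le r_j/2+1/4$, which suffices. If $\alpha=1$, put $h=m_j-l\ge1$. Then $x-c_j=(A_{j+1}-c_j)\mu_j^{-h}$. We claim that

$$|\mu_j^{-h}-1|\ge\sin\varphi_j .$$

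If $h\varphi_j$ is at most a half turn, the argument of $\mu_j^{-h}$ has absolute value at least $\varphi_j$, and the claim follows. Otherwise $h\varphi_j>3$, and $|\mu_j|^{-h}\ge\exp(h\varphi_j^2/2)\ge1+\varphi_j$. Therefore $|x-A_{j+1}|\ge0.7r_j/q_j=700$. □

**The lanes.** Put $D=|P_{I+1}|$ and $u=P_{I+1}/D$. By Lemma 2.1 and its proof, $H^{25}\le D\le2^{O(s)}$ and $|\arg u|\le1/50$. Let

$$M=16H,\quad K=2MN=O(H^2),\quad \tau=H^{-10},\quad \eta=H^{-14},\quad \gamma_k=1+\eta k .$$

We write each index $0\le k<K$ as $k=2Mt+l$ with $0\le l<2M$, and call $t$ its round. Define

$$\tau_k=\begin{cases}1/H,& l=M-1,\\ \tau,&\text{otherwise},\end{cases}\qquad T_k=\sum_{k'<k}\tau_{k'}\gamma_{k'}^2 .$$

Each $\tau_k$ is a power of $\rho$ and an integer multiple of $\tau$, and $\sum_k\tau_k\le2$.

For an even integer $v$ with $|v|\le M$, define a walk by

$$W_v(l)=l\,\mathrm{sign}(v)\quad(0\le l\le|v|),\qquad W_v(l)=v+(l\bmod2)\quad(|v|<l\le M).$$

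It goes from $W_v(0)=0$ to $W_v(M)=v$ in steps of $\pm1$. For $k=2Mt+l$ and a lane $a\in\{1,\dots,5\}$, define integers $w^\pm=w^\pm(k,a)$ by

$$\begin{aligned}
w^-&=W_v(l),& w^+&=W_v(l+1),& v&=4H(\pi_t(a)-a),&&\text{if } l<M,\\
w^-&=W_v(2M-l),& w^+&=W_v(2M-l-1),& v&=4H(a-\pi_t^{-1}(a)),&&\text{if } l\ge M.
\end{aligned}$$

These will be the transverse components of $p$ before and after the visit to well $(k,a)$. For $0\le k\le K$, this well has centre

$$c(k,a)=A_{I+1}+u\big(DT_k+4\mathrm i(a-1)\big).$$

Put $h_k=\Gamma-\sum_{k'<k}(\tau_{k'}+1/K)$, so that $\Gamma-3\le h_k\le\Gamma$. For $k<K$, the model of the well is

$$Q_{k,a}(x)=h_k+g(k,a)^T\big(x-c(k,a)\big),\qquad g(k,a)=u\gamma_k(w^+-w^-)\Big(\frac{w^-}{D}-\mathrm i\Big). \tag{2.4}$$

Here $1\le|g(k,a)|\le2$. The last wells are flat: $Q_{K,2}=0$, and $Q_{K,a}=h_K$ for $a\ne2$.

The factors $\gamma_k$ serve to make every trial step that is too long miss all the lane wells.

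**Lemma 2.2.** *Let $k<K$, and let $\alpha$ be a power of $\rho$ with $\tau_k<\alpha\le1$. Then $|T_{k'}-T_k-\alpha\gamma_k^2|\ge\eta\tau$ for all $0\le k'\le K$.*

*Proof.* This is clear for $k'\le k$. For $k'>k$, we have

$$T_{k'}-T_k-\alpha\gamma_k^2=\gamma_k^2\Big(\sum_{l=k}^{k'-1}\tau_l-\alpha\Big)+\sum_{l=k}^{k'-1}\tau_l(\gamma_l^2-\gamma_k^2).$$

The last sum lies in $[0,6\eta K]\subset[0,\tau/2]$, and the bracket is an integer multiple of $\tau$. If the bracket is nonzero, the total has modulus at least $\tau/2$. If it is zero, then $k'\ge k+2$, and the last sum is at least $2\eta\tau$. □

**The function.** Let $S$ be the standard $C^\infty$ step, equal to $0$ on $(-\infty,0]$, to $1$ on $[1,\infty)$, and to $e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ on $(0,1)$. The cutoff $\chi(x)=1-S((4|x|^2-1)/3)$ equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge1$. Choose an integer $R=2^{O(s)}$ exceeding $|c|+2$ for every centre $c$. Define

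$$V(x)=(I+5)\Gamma-\Gamma\sum_{j=0}^IS\big(\mathrm{Re}(x-A_j)-1\big)+(|x|-R)\,S(|x|-R),$$

$$f(x)=V(x)+\sum_{\text{wells }(c,Q)}\chi(x-c)\big(Q(x)-V(x)\big). \tag{2.5}$$

The unit discs about the centres are disjoint, by Lemma 2.1(ii) and the bound $D\tau\ge H^{15}$. Thus $f=V$ outside the discs. On each disc, $f$ is a convex combination of $V$ and $Q$, and $f=Q$ within distance $1/2$ of the centre. We also have

$$V\ge4\Gamma\ \text{ everywhere},\qquad V(x)\ge F_{j-3}\ \text{ if } \mathrm{Re}\,x\le\mathrm{Re}\,A_j\quad(0\le j\le I+1), \tag{2.6}$$

and $F_j\le Q_j\le F_j+\Gamma/4$ on disc $j$.

**Lemma 2.3.** *The function $f$ has the following properties.*

(i) *It is $C^\infty$, and its derivatives of each order $\ge1$ are bounded by constants depending only on the order and on $b$.*

(ii) *Its level sets are bounded, $\min f=0$ and $f(0)=O(s)$.*

(iii) *Near any point $x$, it depends on at most one permutation $\pi_t$, and $t$ is determined by $x$.*

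(iv) *At a rational point, $f$ and $\nabla f$ can be computed with error $2^{-B}$ in time polynomial in $s$, $B$ and the length of the point, with one look-up of a permutation $\pi_t$.*

*Proof.* The steps in $V$ occur in disjoint strips. On each disc, $|Q-V|\le4\Gamma$ and the derivatives of $Q$ are bounded. This gives (i). Parts (ii) and (iii) follow directly from the definitions.

For (iv), the data of the bowls come from $I=O(s)$ steps of a recursion. Each step uses elementary functions and one power with an exponent of $O(s)$ bits, and it magnifies errors by $2^{O(s)}$. The slack in (2.1) and (2.3) lets us choose $\hat\alpha_j$ and $m_j$ from approximations with $O(s^2)$ bits, and we fix these choices once. All the data are then computable to any accuracy in polynomial time.

The number $T_k$ is a combination of sums of a quadratic polynomial along two arithmetic progressions, so it has a closed form. The only index $k$ that can contribute to (2.5) at a given point is found by bisection. It remains to evaluate the $I+1$ first wells and the five wells with this index. □

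## 3 The behaviour of the FR method and the MFR method

In this section, we follow both methods on the function (2.5). We begin with an identity for a bowl. For exact line searches, it contains Powell's observation [16] that the angle between $d_k$ and $-g_k$ stays constant.

**Lemma 3.1.** *Suppose that $\nabla f(x)=\lambda(x-c)$ at $x_k$ and $x_{k+1}$, and that these gradients are nonzero. Put $z_k=d_k/g_k$. Then $g_{k+1}=(1+\lambda\alpha_kz_k)g_k$, and*

$$z_{k+1}=z_k\quad\text{(MFR)},\qquad z_{k+1}=z_k+\lambda\alpha_k|z_k|^2-1\quad\text{(FR)}. \tag{3.1}$$

*Proof.* The first formula says that $y_k=\lambda\alpha_kd_k$. Dividing (1.2) by $g_{k+1}$ gives

$$z_{k+1}=-\theta_{k+1}+z_k\,\overline{(1+\lambda\alpha_kz_k)}=z_k+\lambda\alpha_k|z_k|^2-\theta_{k+1}.$$

It remains to note that $\theta_{k+1}^{MFR}=\lambda\alpha_k|z_k|^2$. □

**Lemma 3.2.** *In exact arithmetic, both methods go from $0$ to $A_1$. For $j=1,\dots,I$, they then visit $x_{j,0},\dots,x_{j,m_j}$ with the directions $d_{j,l}$, and go to $A_{j+1}$. In each of these steps $\nu_k=1$ and $g_{k+1}^Td_k=0$, and the two sides of every test (1.3) that is made differ by at least $2^{-O(s)}$.*

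*Proof.* We have $d_0=4$, and the unit step lowers $f$ by at least $3\Gamma/4$. So it is accepted, and the method arrives at $A_1$ with $p_0=P_1$.

Suppose that the method arrives at $A_j$, and that the previous values of $p$ and $\nu$ are $P_j$ and $1$. The gradient at $A_j$ is $g_{j,0}$, which is orthogonal to $P_j$. By (1.4), the new direction is $G^2P_j-g_{j,0}=d_{j,0}$.

Now suppose that the method is at $x_{j,l}$ with direction $d_{j,l}$, where $l<m_j$. Consider a trial stepsize $\alpha=h\hat\alpha_j\le1$ with $h\in\{b,b^2,\dots\}$, and let $x$ be the trial point. Then

$$\frac{|x-c_j|^2}{|x_{j,l}-c_j|^2}=\Big|1+\frac{h\omega_j}{q_j^2}\Big|^2=1+\frac{h(h-2)}{q_j^2}\ge1 .$$

By Lemma 2.1(iii), $x$ misses disc $j+1$. It also misses all later discs, including those of the lanes, since they lie in the half-plane $\mathrm{Re}\,x\ge\mathrm{Re}\,A_{j+2}-17$. Moreover, $V(x)\ge F_{j-1}$ by (2.6), and the models of the earlier wells are at least $F_{j-1}$ on their discs. Whether or not $x$ lies in disc $j$, we get $f(x)\ge f(x_{j,l})$. Hence the test (1.3) fails by at least $\delta\alpha|g_{j,l}|^2$.

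The stepsize $\hat\alpha_j$ leads to $x_{j,l+1}$ and lowers $f$ by $\hat\alpha_j|g_{j,l}|^2/2$. It is accepted with margin $(1/2-\delta)\hat\alpha_j|g_{j,l}|^2$. Since $\lambda_j\hat\alpha_j|\omega_j|^2=1$, Lemma 3.1 shows that the next direction is $d_{j,l+1}$ for both methods. Also $\mathrm{Re}(\mu_j\bar\omega_j)=0$, so $g_{j,l+1}^Td_{j,l}=0$.

At $x_{j,m_j}$, the first trial point is $A_{j+1}$. It lowers $f$ by at least $3\Gamma/4>G^2$ and is accepted. The gradient there is orthogonal to $P_{j+1}$. For $j=I$, this follows from (2.4) and $w^-(0,1)=0$. □

This part of the run has $2^{O(s)}$ iterations. The next lemma shows that errors do not grow exponentially with that number.

**Lemma 3.3.** *There is a constant $C_1$ with the following property. If $\xi\le2^{-C_1s^2}$, every $\xi$-run takes the stepsizes of Lemma 3.2. Its points and directions, up to the arrival near $A_{I+1}$, differ from the exact ones by at most $2^{O(s^2)}\xi$, with an implied constant independent of $C_1$.*

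*Proof.* The functions $f$ and $\nabla f$ are Lipschitz continuous, and the exact directions have length $2^{O(s)}$. By the margins in Lemma 3.2, there is a constant $C_2$ such that the following holds while the errors are below $2^{-C_2s}$. The run takes the same stepsizes, does not stop, and stays in the regions where $f$ equals the models. We estimate the errors under this condition.

Let $E_j$ be the largest of $\xi$ and the errors in the point and the direction on entering bowl $j$. Clearly $E_1=O(\xi)$. Fix $j$, drop it from the notation, and number the iterates in the bowl by $k\le m\le q^2$. Write $z_k=-\nu_k+\mathrm i\zeta_k$. Initially $|z_0-\omega|=O(qE)$. In a $\xi$-run, the formula for $g_{k+1}$ in Lemma 3.1 holds with an error $O(\xi)$, and (3.1) holds with an error $O(q\xi)$.

Taking imaginary parts in (3.1) gives $|\zeta_k-\kappa|=O(q^3E)$. For the MFR method, taking real parts gives $|\nu_k-1|=O(q^3E)$. For the FR method, it gives

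$$\nu_{k+1}-1=\Big(1-\frac{\nu_k+1}{q^2}\Big)(\nu_k-1)-\frac{\zeta_k+\kappa}{q^2}(\zeta_k-\kappa)+O(q\xi).$$

Both coefficients have modulus at most one, so $|\nu_k-1|=O(q^5E)$. In either case, $|z_k-\omega|=O(q^5E)$.

Since $|\mu|\le1$, the error in $g_k$ increases by at most $O(q^{-2}|z_k-\omega|+\xi)$ in each step. It is therefore $O(q^5E)$, and the error in $d_k=z_kg_k$ is $O(q^6E)$. The unit step out of the bowl, followed by one use of (1.2), gives

$$E_{j+1}=O(q_j^7E_j).$$

There are $O(s)$ bowls, and $q_j\le2^{O(s)}$. Thus all errors are at most $2^{O(s^2)}\xi$. For large $C_1$ this is below $2^{-C_2s}$, and the lemma follows by induction on the iterations. □

We can now describe the whole run.

**Theorem 3.1.** *Let Assumption 1 hold. There is a constant $C$ such that, for all large $s$, all permutations $\pi_0,\dots,\pi_{N-1}$ and all $0\le\xi\le2^{-Cs^2}$, every $\xi$-run of the FR method or the MFR method on (2.5) stops at an index $J$ with $4^s\le J\le2^{Cs}$, and*

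$$f(x_J)=0\ \text{ if }\pi(1)=2,\qquad f(x_J)\ge1\ \text{ otherwise}. \tag{3.2}$$

*For $k<J$, the numbers $\|x_{k+1}\|$, $\|d_k\|$ and $1/\alpha_k$ are at most $2^{Cs}$, and*

$$\|g_k\|\ge1,\qquad g_k^Td_k<0,\qquad |g_{k+1}^Td_k|\le0.1\,|g_k^Td_k|. \tag{3.3}$$

*Proof.* Lemmas 3.2 and 3.3 cover the run until it arrives near $A_{I+1}$. We count iterations afresh from that moment. Both methods commute with rigid motions, so we use coordinates in which $A_{I+1}=0$ and $u=1$. For large $C$, Lemma 3.3 gives

$$|x_0|\le H^{-25},\qquad |p_{-1}-D|\le H^{-25}.$$

In a $\xi$-run of the MFR method, $|\nu_k-\nu_{k-1}|\le\xi/\|g_k\|$. So we may also assume that $\xi\le H^{-30}$, and that $|\tilde\nu_k-1|\le H^{-25}$ throughout the induction below.

Define the lanes $a_k$ by $a_0=1$ and

$$a_{k+1}=\pi_t(a_k)\ \text{ if } k=2Mt+M-1,\qquad a_{k+1}=a_k\ \text{ otherwise}.$$

Then $a_K=\pi(1)$. Put $w_{-1}=0$ and $w_k=w^+(k,a_k)$. The definition of $w^\pm$ gives

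$$w^-(k,a_k)=w_{k-1},\qquad |w_k-w_{k-1}|=1,\qquad |w_k|\le M+1 .$$

We prove by induction that the stepsizes are $\tau_k$ and that

$$x_k=c(k,a_k)+O(H^{-7}). \tag{3.4}$$

Suppose that $k<K$, that $x_0,\dots,x_k$ lie within $1/2$ of their centres, and that the earlier stepsizes were $\tau_0,\dots,\tau_{k-1}$. The constants in the following estimates do not depend on $k$.

*The direction.* We have $g_k=g(k,a_k)$. By (2.4), this vector is orthogonal to $D+\mathrm iw_{k-1}$. Hence $\Pi_k$ fixes $D+\mathrm iw_{k-1}$. Moreover,

$$-g_k/|g_k|^2=\mathrm i(w_k-w_{k-1})+O(\eta K+M/D)=\mathrm i(w_k-w_{k-1})+O(H^{-12}).$$

Put $e_k=p_k-D-\mathrm iw_k$. Since $\|\Pi_k\|\le1$, formula (1.4) gives $|e_k|\le|e_{k-1}|+O(H^{-12})$. Summing, we obtain $|e_k|=O(H^{-10})$.

Next, $|g_k|^2=\gamma_k^2(1+O(M^2/D^2))$ and $g_k^T(D+\mathrm iw_k)=-\gamma_k$. It follows that

$$d_k=D\gamma_k^2+\mathrm iw_k+O(H^{-10}),\qquad g_k^Td_k=-1+O(H^{-10}). \tag{3.5}$$

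*The prescribed step.* If $\tau_k=1/H$, then $\tau_kw_k=4(a_{k+1}-a_k)$. Otherwise $a_{k+1}=a_k$ and $\tau_kw_k=O(H^{-9})$. In both cases, (3.5) gives

$$\tau_kd_k=c(k+1,a_{k+1})-c(k,a_k)+O(H^{-9}).$$

The same holds for the earlier steps, and there are $O(H^2)$ steps in all. Thus $x_k$ satisfies (3.4), and $x_k+\tau_kd_k$ is within $O(H^{-7})$ of $c(k+1,a_{k+1})$. Consequently,

$$f(x_k)-f(x_k+\tau_kd_k)\ge\tau_k+1/K-O(H^{-7}).$$

By (3.5), the stepsize $\tau_k$ passes the test (1.3) with a margin of at least $1/(2K)>\xi$.

*The longer steps.* Let $\alpha$ be a power of $\rho$ with $\tau_k<\alpha\le1$. By (3.4) and (3.5),

$$\mathrm{Re}(x_k+\alpha d_k)=D(T_k+\alpha\gamma_k^2)+O(H^{-7}).$$

We have $D\eta\tau\ge H$, so Lemma 2.2 shows that this trial point lies outside all the lane discs. Outside those discs, $f\ge F_I=2\Gamma$. On the other hand, $f(x_k)\le\Gamma+1$. Therefore $\alpha$ is rejected.

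Hence $\alpha_k=\tau_k$, and the induction is complete. The point $x_K$ lies in the flat part of well $(K,\pi(1))$. The gradient vanishes there, the method stops, and (3.2) holds.

The bounds on $J$, $x_k$, $d_k$ and $\alpha_k$ follow from the construction. For (3.3), we use (3.5) and the identity $g_{k+1}^Td_k=|g_k|^2g_{k+1}^Te_k=O(H^{-10})$. □

**Remark 3.1** By (3.3), every direction is a descent direction and every accepted step meets the strong Wolfe curvature condition with the usual parameter $0.1$. The exact runs are thus covered by Al-Baali's convergence theory [2] for the FR method. They do not exploit an inaccurate line search.

## 4 The complexity of the outcome

In this section, we use Theorem 3.1 to classify the problem of computing the outcome. Deciding the truth of a closed formula

$$\Psi=\mathsf Q_1z_1\cdots\mathsf Q_sz_s\ \psi(z_1,\dots,z_s),\qquad \mathsf Q_j\in\{\forall,\exists\},\quad z_j\in\{0,1\},$$

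where $\psi$ is a Boolean formula, is PSPACE-complete [17]. The following lemma is known, and we recall its proof.

**Lemma 4.1.** [3, 4] *For every such $\Psi$, there are permutations $\pi_0,\dots,\pi_{4^s-1}$ whose product is the cycle $(1\,2\,3\,4\,5)$ if $\Psi$ is true and the identity otherwise. The permutation $\pi_t$ can be computed from $\Psi$ and $t$ in polynomial time.*

*Proof.* For each 5-cycle $c$, we build a word whose product is $c$ if the formula is true and the identity otherwise. If there is no quantifier, we evaluate the formula and use one letter. To negate a formula, we take its word for $c^{-1}$ and multiply the last letter by $c$.

Every 5-cycle is a commutator $c_1c_2c_1^{-1}c_2^{-1}$ of two 5-cycles [3]. For $\forall z\,\Psi'(z)$, we concatenate the words of $\Psi'(0),\Psi'(1),\Psi'(0),\Psi'(1)$ for the cycles $c_1,c_2,c_1^{-1},c_2^{-1}$. An existential quantifier is handled by writing $\exists=\neg\forall\neg$. A given letter is found by following the base-4 digits of its position through this recursion. □

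We now fix a finite precision model. A *$B$-bit number* is a multiple of $2^{-B}$ with modulus less than $2^B$. An instance consists of $B$, written in unary, and a Boolean circuit. The circuit maps each point with $B$-bit coordinates to binary approximations of $f$ and $\nabla f$ with error at most $2^{-B}$.

The *$B$-bit method* starts from $x_0=0$ with $\epsilon=1/2$. It carries out Steps 1–4 in rational arithmetic on the outputs of the circuit, and rounds each direction and each trial point to $B$-bit coordinates. It gives up if a number overflows, if a line search rejects $B$ stepsizes, or if $2^B$ iterations have been made. The *outcome problem* asks whether it stops at a point where the computed value of $f$ is less than $1/2$.

**Theorem 4.1.** *Let Assumption 1 hold, with $\delta$ rational. For both the FR method and the MFR method, the outcome problem is PSPACE-complete.*

*It remains PSPACE-hard for instances in which $f$ has the following properties.*

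(i) *It is $C^\infty$ with bounded level sets, and its derivatives of each order $\ge1$ have bounds independent of the instance.*

(ii) *We have $\min f=0$, and $f(0)$ is at most linear in the size of the instance.*

(iii) *The exact method and the $B$-bit method both stop. Either both stop at global minimizers, or both stop at points where $f\ge1$.*

*In particular, it is PSPACE-hard to decide whether the exact method stops at a global minimizer.*

*Proof.* The $B$-bit method stores a bounded number of rationals of polynomial length and evaluates a circuit. Hence the problem is in PSPACE.

For hardness, take a formula $\Psi$ with $s$ quantifiers. By adding dummy variables, we may assume that $s$ is large. Form the function (2.5) from the permutations of Lemma 4.1, and let $B=C's^2$ with a sufficiently large integer constant $C'$. By Lemmas 2.3(iv) and 4.1, a circuit for $f$ and $\nabla f$ can be built in polynomial time. Properties (i) and (ii) hold by Lemma 2.3.

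We claim that the $B$-bit method performs a $\xi$-run with $\xi=2^{-Cs^2}$. Suppose that this is so up to some iteration. Then the bounds of Theorem 3.1 hold up to that iteration. Under these bounds, the errors of the circuit and of rounding change the next point, the next direction and the sides of the tests by at most $2^{O(s)-B}\le\xi$. This proves the claim by induction. The same bounds show that the method never gives up.

Theorem 3.1 now applies to the $B$-bit method and to the exact method. If $\Psi$ is true, then $\pi(1)=2$, and both stop where $f=0$. If $\Psi$ is false, then $\pi(1)=1$, and both stop where $f\ge1$. □

Our last theorem needs no hypothesis from complexity theory. It shows that, up to the value of the base, the bound of [14] for the MFR method cannot be improved by any other way of computing the outcome from evaluations of $f$.

**Theorem 4.2.** *Let Assumption 1(i) hold. There are constants $L>0$ and $a>1$ such that, for every sufficiently small $\epsilon>0$, there is a finite family of $C^\infty$ functions on $R^2$ with the following properties.*

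(i) *Each member has an $L$-Lipschitz gradient and bounded level sets, and satisfies $\min f=0$ and $f(0)\le1$.*

(ii) *On each member, the FR method and the MFR method, started at $0$, take at least $a^{\epsilon^{-2}}$ iterations.*

(iii) *Suppose that a randomized algorithm accesses $f$ only by evaluating $f$ and its derivatives at points of its choice. Suppose also that, on every member, it decides whether $f(x_J)=0$ with probability of success greater than $1/2$. Then it makes at least $a^{\epsilon^{-2}}$ evaluations in the worst case.*

*Proof.* By Lemma 2.3(ii), the function (2.5) satisfies $f(0)\le C_3s$ for a constant $C_3$. Take $s=\lfloor1/(4C_3\epsilon^2)\rfloor$. For small $\epsilon$, we have $N=4^s\ge a^{\epsilon^{-2}}$ with $a=2^{1/(4C_3)}$.

Let each $\pi_t$ be either the identity or the transposition $(1\,2)$, and replace $f(x)$ by $4\epsilon^2f(x/(2\epsilon))$. This scaling multiplies the iterates and the gradients by $2\epsilon$. It preserves the stepsizes and the Lipschitz constant of the gradient. Parts (i) and (ii) follow from Lemma 2.3 and Theorem 3.1.

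By (3.2), $f(x_J)=0$ exactly when the number of transpositions is odd. By Lemma 2.3(iii), one evaluation reveals at most one $\pi_t$. Choose the $\pi_t$ independently and uniformly. After fewer than $N$ evaluations, some $\pi_t$ has not been revealed, so the parity is still uniformly distributed. The average probability of success is then exactly $1/2$. This proves (iii). □

**Remark 4.1** On the functions (2.5), the Lipschitz constant and the bound on the gradient do not depend on $s$. By the proof of [14, Theorem 2.1], the MHS method with fixed parameters stops on them after $O(s)$ iterations, and so does steepest descent. The two methods studied in [14] therefore differ in more than their iteration counts. The outcome of one takes polynomially many evaluations to find, while the outcome of the other is PSPACE-hard to compute.

**Remark 4.2** For the MFR method, dimension two is the smallest possible. In one variable, the identity $g_k^Td_k=-\|g_k\|^2$ forces $d_k=-g_k$.

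## 5 Conclusions

We have shown that the FR method and the MFR method, with Armijo backtracking and no restarts, can evaluate a quantified Boolean formula with $s$ variables on a smooth function of two variables with $L(f(x_0)-\min f)/\epsilon^2=O(s)$. Computing their outcome is consequently PSPACE-hard, and PSPACE-complete in finite precision. In the evaluation model, it requires $a^{\epsilon^{-2}}$ evaluations.

Our proof uses backtracking from the unit step, with $\delta<1/2$ and $1/\rho$ an integer, and the level sets of our functions have diameter exponential in $s$. We do not know whether the same hardness holds for level sets of polynomial diameter, or for line searches based on interpolation.
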